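# When Does Well-Posedness Imply L-Well-Posedness for Monotone Mixed Quasivariational-Like Inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract** An L-well-posed mixed quasivariational-like inequality with an η-monotone map is always well-posed. Under standard convexity and hemicontinuity assumptions, we determine the closed convex subsets $K$ of a Banach space on which the converse holds for all problems in each of three classes. For fixed constraints and skew η, it holds exactly when $K$ is weakly locally compact. For moving constraints and skew η, under uniform continuity conditions, it holds exactly when $K$ is weakly compact. Under ordinary continuity conditions, it holds exactly when $K$ is compact. We also settle the corresponding questions for well-posedness in the generalized sense, where the first answer changes. The main construction is an explicit continuous monotone operator, available on every nonreflexive Banach space.

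**Keywords** Mixed quasivariational-like inequalities · Well-posedness · L-well-posedness · Gap functions · Weak local compactness · Reflexivity

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$. Given multivalued maps $S:K\to2^K$ and $F:K\to2^{E^*}$, a map $\eta:K\times K\to E$ and a function $f:K\to\mathbb R$, the mixed quasivariational-like inequality asks for a point $x\in K$ such that, for some $u\in F(x)$,

$$\text{(MQVLI)}\qquad x\in S(x)\quad\text{and}\quad\langle u,\eta(x,y)\rangle+f(x)-f(y)\le0,\quad\forall y\in S(x).$$

For $S\equiv K$, $\eta(x,y)=x-y$, $f=0$ and single-valued $F$, this is the variational inequality

$$\text{(VI)}\qquad\langle F(x),x-y\rangle\le0,\quad\forall y\in K.$$

Extending work of Lignola (Ref. [10]), Ceng, Hadjisavvas, Schaible and Yao (Ref. [7]) developed two parallel theories for (MQVLI). *Well-posedness* concerns approximate solutions of the inequality above. *L-well-posedness* concerns approximate solutions of its Minty form, in which $F$ is evaluated at the test point $y$. When $F$ is η-monotone, L-well-posedness implies well-posedness, and this is how Corollary 3.1 of Ref. [7] is obtained.

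By Minty's lemma, the two forms have the same exact solutions. We ask on which sets $K$ they also give the same notion of well-posedness. The table lists the necessary and sufficient condition on $K$ for the two notions to agree throughout each class. The standing assumptions and the classes are specified in Sect. 2. The word *skew* means $\eta(x,y)=-\eta(y,x)$.

| Class of η-monotone problems | Ordinary sense | Generalized sense |
|---|---|---|
| $S\equiv K$, skew η | weakly locally compact | weakly locally compact, with property (I) |
| Moving $S$, skew η, uniform continuity conditions | weakly compact | weakly compact |
| Assumptions of Ref. [7, Theorem 3.2] | compact | compact |

Property (I), defined in Sect. 4, is a further restriction. On the Lorentz cone of an infinite-dimensional Hilbert space, the two notions agree for the first class, while their generalized versions do not.

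The closest earlier results are the following. Lucchetti and Patrone (Ref. [11]) used Ekeland's principle to relate well-posedness of a convex minimization problem to that of its variational inequality. Bianchi, Kassay and Pini (Ref. [4]) compared two kinds of well-posedness for equilibrium problems, giving counterexamples and sufficient conditions. Torralba (Ref. [14]) and Burachik and Svaiter (Ref. [6]) extended the Brøndsted–Rockafellar theorem (Ref. [5]) to maximal monotone operators on reflexive spaces. The equivalence for monotone (VI) on a *bounded* subset of a reflexive space follows readily from their result, and we do not claim that case as new. Marques Alves and Svaiter (Ref. [12]) obtained a Brøndsted–Rockafellar property for a special class of operators on nonreflexive spaces. To our knowledge, none of the characterizations in the table has appeared before.

The main difficulty is necessity on bounded sets that are not weakly compact. Maximal monotone operators without the Brøndsted–Rockafellar property are known on various nonreflexive spaces (Ref. [3]), and related pathologies have been found recently (Ref. [15]). Here we need an operator defined on the whole of an arbitrarily prescribed set, and the resulting problem must be well-posed. We construct one that is single-valued and norm continuous on all of $E$. The associated mixed problem even has a global linear error bound.

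Section 2 contains the definitions, two lemmas and the construction of this operator. Section 3 treats problems with a unique solution, and Sect. 4 treats the generalized notions.

## 2 Preliminaries

We write $B$ for the closed unit ball of $E$, $d(x,A)$ for the distance from $x$ to $A$, and $t_+=\max\{t,0\}$. Weak convergence is denoted by $\rightharpoonup$, and we use $u(x)$ and $\langle u,x\rangle$ interchangeably. Put

$$h(u;x,y)=\langle u,\eta(x,y)\rangle+f(x)-f(y).$$

Every problem in this paper satisfies the following assumptions:

- (A1) $f$ is convex and lower semicontinuous (lsc).
- (A2) $F$ has nonempty, weakly\* compact convex values and is weakly\* upper semicontinuous (usc) on line segments. It is η-monotone, that is, $\langle u-v,\eta(x,y)\rangle\ge0$ for $u\in F(x)$ and $v\in F(y)$.
- (A3) $\eta(x,x)=0$, and $\langle u,\eta(x,\cdot)\rangle$ is concave and usc, for all $x\in K$ and $u\in F(K)$.
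- (A4) $S$ has nonempty closed convex values.

If η is skew, then $h(u;x,y)=-h(u;y,x)$. In that case $h(u;\cdot,y)$ is convex and weakly lsc.

Define the gap functions

$$G(x)=\min_{u\in F(x)}\sup_{y\in S(x)}h(u;x,y),\qquad G_L(x)=\sup_{y\in S(x)}\sup_{v\in F(y)}h(v;x,y).$$

The definitions of Ref. [7] can be expressed as follows.

**Definition 2.1** A sequence $\{x_n\}$ in $K$ is *approximating* if $d(x_n,S(x_n))\to0$ and $\limsup_nG(x_n)\le0$. The problem is *well-posed* if it has exactly one solution and all approximating sequences converge to it in norm. It is *well-posed in the generalized sense* if its solution set $\Omega$ is nonempty and each approximating sequence has a subsequence converging in norm to a point of $\Omega$. Replacing $G$ by $G_L$ defines *L-approximating* sequences and the two kinds of *L-well-posedness*.

By (A2), $G_L\le G$. Hence each kind of L-well-posedness implies the corresponding kind of well-posedness.

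**Definition 2.2** We consider three classes of problems on $K$.

(i) $\mathcal P_{\rm fix}(K)$: η is skew and $S\equiv K$.

(ii) $\mathcal P_{\rm unif}(K)$: η is skew, $S$ is uniformly continuous for the Hausdorff distance, and the functions $h(u;x,\cdot)$, $(u,x)\in F(K)\times K$, are uniformly equicontinuous on $K$.

(iii) $\mathcal P_{\rm cont}(K)$: $f$ and η are norm continuous, $F$ is norm-to-weak\* usc, and $S(x_n)$ Mosco converges to $S(x)$ whenever $x_n\to x$.

The equicontinuity in (ii) holds, for example, if $\eta(x,y)=x-y$, $F(K)$ is bounded and $f$ is uniformly continuous. Class (iii) consists of the η-monotone problems covered by Ref. [7, Theorem 3.2]. Its condition on $S$ holds if $S$ is constant, or is Hausdorff continuous with compact convex values. All these notions are invariant under translation, so we may place the origin at any point of $K$.

Besides the Eberlein–Šmulian theorem, we use four published results.

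- (R1) (Ref. [7, Lemma 2.2]) Let $C\subseteq K$ be closed and convex, and let $z\in C$. If $h(v;z,y)\le0$ for all $y\in C$ and $v\in F(y)$, then some $u\in F(z)$ satisfies $h(u;z,y)\le0$ for all $y\in C$.
- (R2) (Ref. [7, Lemma 3.4]) For a problem in $\mathcal P_{\rm cont}(K)$, the limit of a norm convergent L-approximating sequence is a solution.
- (R3) (Fan, Ref. [8]) Let $C$ be nonempty, convex and weakly compact, and let $\Phi(y)\subseteq C$, $y\in C$, be weakly closed. If $\operatorname{co}\{y_1,\dots,y_n\}\subseteq\bigcup_i\Phi(y_i)$ for every finite family in $C$, then $\bigcap_y\Phi(y)\ne\emptyset$.
- (R4) (Kadec–Pełczyński; see Ref. [2, Theorem 1.5.6]) A bounded sequence that is bounded away from zero, and has no subsequence converging weakly to a nonzero vector, has a basic subsequence.

Several examples will use $\eta(x,y)=x-y$, $f=0$ and $F=\partial g$, where $g:E\to\mathbb R$ is convex and continuous. We call this the problem *generated by* $g$ and $S$. The map $\partial g$ satisfies (A2), is norm-to-weak\* usc, and has bounded range if $g$ is Lipschitz. The subgradient inequality gives

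$$G_L(x)\le g(x)-\inf_{S(x)}g.\tag{1}$$

Our first lemma is a standard consequence of (R1) and (R3).

**Lemma 2.1** *Let η be skew, let $C\subseteq K$ be nonempty, convex and weakly compact, and let $\psi:E\to\mathbb R$ be convex and continuous. Then there exist $z\in C$ and $u\in F(z)$ such that*

$$h(u;z,y)\le\psi(y)-\psi(z),\quad\forall y\in C.$$

*Proof* Replacing $f$ by $f+\psi$, we may assume that $\psi=0$. The sets

$$\Phi(y)=\{z\in C:h(v;z,y)\le0\ \text{ for all }v\in F(y)\}$$

are weakly closed. If $z=\sum_i\lambda_iy_i$ is a convex combination of points of $C$ and $u\in F(z)$, concavity gives $\sum_i\lambda_ih(u;z,y_i)\le h(u;z,z)=0$. Thus $h(u;z,y_i)\le0$ for some $i$, and $z\in\Phi(y_i)$ by η-monotonicity. Now apply (R3) and (R1). □

The set $K$ is *weakly locally compact* if it is locally compact in its relative weak topology. We split this property into two conditions:

- (W1) $K\cap rB$ is weakly compact for every $r>0$.
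- (W2) If $y_n\in K$ and $\|y_n\|\to\infty$, then $\{y_n/\|y_n\|\}$ has a subsequence converging weakly to a nonzero vector.

The next lemma is closely related to the theory of well-positioned sets (Ref. [1]). We prove the form that we need.

**Lemma 2.2** *The set $K$ is weakly locally compact if and only if* (W1) *and* (W2) *hold. In that case, if $0\in K$, there exist a continuous linear projection $P$ onto a finite-dimensional subspace $N$, a functional $p\in E^*$ vanishing on $N$, and $c\ge0$ such that*

$$K+N=K\quad\text{and}\quad\|y-Py\|\le p(y)+c,\quad\forall y\in K.\tag{2}$$

*Proof* Assume that $0\in K$. If $K$ is weakly locally compact, there are $\ell_1,\dots,\ell_j\in E^*$ such that, with $\sigma=\max_i|\ell_i|$, the convex set $U=\{y\in K:\sigma(y)\le1\}$ is weakly compact. For every $y\in K$ we have $y/(1+\sigma(y))\in U$. This gives (W1), and also $\|y\|\le M(1+\sigma(y))$ on $K$ for some $M>0$. If $\|y_n\|\to\infty$, the vectors $y_n/\|y_n\|$ eventually lie in a fixed multiple of $U$. A subsequence converges weakly to some $d$, and $\sigma(d)\ge1/M$. Hence (W2) holds.

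Conversely, assume (W1) and (W2). The set $N=\{d:\mathbb Rd\subseteq K\}$ is a closed subspace, and $K+N=K$. If $N$ were infinite-dimensional, it would contain a normalized basic sequence $\{e_n\}$. The only possible weak limit of a subsequence of $\{e_n\}$ is zero, so $y_n=ne_n$ would violate (W2). Thus $\dim N<\infty$.

Let $P$ be a continuous projection onto $N$, and put $K_0=K\cap\ker P=(I-P)K$. We claim that, for some $k$, there is $p_0\in E^*$ with $p_0\ge1$ on

$$A_k=\{y/\|y\|:y\in K_0,\ \|y\|\ge k\}.$$

Otherwise, by separation, each $A_k$ has a nonempty finite subset $B_k$ with $d(0,\operatorname{co}B_k)<1/k$. Let $Y$ be the closed span of $\bigcup_kB_k$, and put $\Gamma=\{d\in Y:\mathbb R_+d\subseteq K_0\}$. This is a separable closed convex cone with $\Gamma\cap(-\Gamma)=\{0\}$.

For each $d\in\Gamma\setminus\{0\}$, some norm-one functional is nonnegative on $\Gamma$ and positive at $d$. By the Lindelöf property, countably many of these functionals suffice. A weighted sum gives $p_1$ with $\|p_1\|\le1$ and $p_1>0$ on $\Gamma\setminus\{0\}$.

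Choose $a_k\in B_k$ with $p_1(a_k)<1/k$. By (W2), a subsequence converges weakly to some $d\ne0$. Since $ta_k\in K_0$ for $0\le t\le k$, we have $d\in\Gamma$. But $p_1(d)\le0$, a contradiction.

The claim yields (2) with $p=p_0\circ(I-P)$ and $c=k(1+\|p_0\|)$. By (2) and (W1), the sets $\{y\in K:p(y)\le r,\ \|Py\|\le r\}$ are weakly compact. Each point of $K$ has one of them as a relative weak neighborhood. □

We come to the main construction. It starts from a triangular system of vectors and functionals of the kind used by James (Ref. [9]). The running maxima in Step 2 are a discrete form of Skorokhod's reflection (Ref. [13]).

**Proposition 2.1** *Suppose that $0\in K$ and* (W1) *fails. Then there exist a bounded sequence $\{e_j\}$ in $K$, a functional $m\in E^*$ with $m(e_j)=1$ for all $j$, and a norm continuous monotone map $T:E\to E^*$ such that, for some constant $M$ and all $x\in E$:*

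(i) $\|T(x)\|\le M\|x\|$;

(ii) $\langle T(x),e_j-x\rangle\le2^{3-j}$ *for every $j$*;

(iii) $\lim_j\langle T(x),e_j\rangle\le-m(x)_+$.

*Proof* *Step 1: a triangular system.* There is a bounded sequence $\{w_j\}$ in $K$ with no weakly convergent subsequence. It is not weakly null, so after passing to a subsequence we have $m_0(w_j)\ge1$ for some $m_0\in E^*$. By (R4), we may also assume that it is basic.

Put $e_j=w_j/m_0(w_j)\in K$. Compose $m_0$ with the partial sum projections of $\{e_j\}$ and extend by the Hahn–Banach theorem. This gives a bounded sequence $\{\varphi_k\}_{k\ge1}$ in $E^*$ with

$$\varphi_k(e_j)=1\quad(j\le k),\qquad\varphi_k(e_j)=0\quad(j>k).$$

Let $m$ be a weak\* cluster point of $\{\varphi_k\}$. Then $m(e_j)=1$ for all $j$. Put $\varphi_0=0$ and

$$\mu_n(x)=\max_{0\le k\le n}\varphi_k(x),\qquad\mu(x)=\sup_{k\ge0}\varphi_k(x),\qquad s_n=\mu_n-\mu_{n-1}\quad(n\ge1).$$

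These functions are Lipschitz, and

$$s_n\ge0,\qquad\sum_{n\ge1}s_n(x)=\mu(x),\qquad\mu(x)\ge m(x)_+.\tag{3}$$

*Step 2: an inequality for running maxima.* For $x\in E$ and $0\le t\le\mu(x)$, define

$$r_0=t,\qquad r_k=\max\{r_{k-1},\varphi_k(x)\},\qquad J(t,x)=\sum_{k\ge1}(r_k-r_{k-1})\varphi_k.$$

Since $r_k\uparrow\mu(x)$, the coefficients are nonnegative and have sum $\mu(x)-t$. We claim that

$$\langle J(t,x)-J(t',y),x-y\rangle\ge\tfrac12(\mu(x)-\mu(y))^2-\tfrac12(t-t')^2.\tag{4}$$

Let $r'_k$ correspond to $(t',y)$, and put

$$\alpha_k=r_k-r_{k-1},\qquad\beta_k=r'_k-r'_{k-1},\qquad\delta_k=r_k-r'_k.$$

If $\alpha_k>0$, then $\varphi_k(x)=r_k$, while always $\varphi_k(y)\le r'_k$. Hence $\alpha_k\varphi_k(x-y)\ge\alpha_k\delta_k$. Symmetrically, $\beta_k\varphi_k(x-y)\le\beta_k\delta_k$. Therefore

$$(\alpha_k-\beta_k)\varphi_k(x-y)\ge(\delta_k-\delta_{k-1})\delta_k\ge\tfrac12(\delta_k^2-\delta_{k-1}^2).$$

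Summing over $k$ proves (4).

*Step 3: the operator.* Define

$$A(x)=\sum_{n\ge1}2^nJ\big(\mu(x)-2^{-n}s_n(x),\,x\big),\qquad Dx=4\sum_{k\ge1}2^{-k}\varphi_k(x)\varphi_k,$$

$$T(x)=A(x)-\big(2\mu(x)-m(x)\big)m+2Dx.$$

The operator $D$ is bounded, linear, symmetric and positive semidefinite. We can write $A(x)=\sum_{n,k}c_{nk}(x)\varphi_k$, where each $c_{nk}$ is nonnegative and continuous, and

$$\sum_kc_{nk}(x)=s_n(x),\qquad\sum_{n,k}c_{nk}(x)=\mu(x).$$

Thus the series converges absolutely, and (i) holds. For nonnegative summable families, coordinatewise convergence together with convergence of the sums implies convergence in $\ell^1$. Since $\mu$ is continuous, $A$ and $T$ are norm continuous.

*Step 4: monotonicity.* Fix $x,y\in E$, and write $z=x-y$, $\Delta\mu=\mu(x)-\mu(y)$ and $\Delta s_n=s_n(x)-s_n(y)$. By (4) and (3),

$$\begin{aligned}\langle A(x)-A(y),z\rangle&\ge\sum_n2^{n-1}\big[(\Delta\mu)^2-(\Delta\mu-2^{-n}\Delta s_n)^2\big]\\&=(\Delta\mu)^2-\sum_n2^{-n-1}(\Delta s_n)^2.\end{aligned}$$

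Since $|\Delta s_n|\le2\max_{1\le k\le n}|\varphi_k(z)|$, the last sum is at most

$$2\sum_n2^{-n}\sum_{k=1}^n\varphi_k(z)^2=\langle Dz,z\rangle.$$

Consequently,

$$\langle T(x)-T(y),z\rangle\ge(\Delta\mu-m(z))^2+\langle Dz,z\rangle\ge0.\tag{5}$$

*Step 5: the values at $e_j$.* The triangular relations give

$$\langle T(x),e_j\rangle=\sum_n\sum_{k\ge j}c_{nk}(x)-2\mu(x)+m(x)+2\langle Dx,e_j\rangle.\tag{6}$$

As $j\to\infty$, the right-hand side tends to $m(x)-2\mu(x)$, which is at most $-m(x)_+$ by (3). This proves (iii).

By (6) and (3), we also have $\langle T(x),e_j\rangle\le2\langle Dx,e_j\rangle$. Taking $y=0$ in (5) gives $\langle T(x),x\rangle\ge\langle Dx,x\rangle$. Hence

$$\langle T(x),e_j-x\rangle\le2\langle Dx,e_j\rangle-\langle Dx,x\rangle\le\langle De_j,e_j\rangle=2^{3-j},$$

which is (ii). □

## 3 Problems with a Unique Solution

We begin with fixed constraints.

**Theorem 3.1** *Every well-posed problem in $\mathcal P_{\rm fix}(K)$ is L-well-posed if and only if $K$ is weakly locally compact.*

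The proof uses three lemmas. The first will be needed again in Sect. 4. The usual perturbation by a small multiple of the norm gives no control of $G$ on an unbounded set. We therefore use a perturbation that is bounded above on $K$.

**Lemma 3.1** *Let $K$ be weakly locally compact. Consider a problem in $\mathcal P_{\rm fix}(K)$ that is well-posed in the generalized sense, with $0\in\Omega$. Take $N,P,p,c$ from Lemma 2.2, and put $K_0=K\cap\ker P$. Then every L-approximating sequence has a subsequence $\{x_k\}$ for which*

$$x_k\rightharpoonup\bar x,\qquad x_k+\lambda_ky_k\to z-w,\tag{7}$$

*where $\bar x,z\in\Omega$, $w\in N$, $y_k\in K_0$ and $0\le\lambda_k\to0$.*

*Proof* The function $G_L$ is weakly lsc, and $\Omega=\{G_L\le0\}$ by (R1). Every sequence of solutions is approximating, so $\Omega$ is compact.

*Step 1.* We show that there is $R>0$ such that

$$z\in K,\ \|z\|\ge R\quad\Longrightarrow\quad h(v;z,y)>1\ \text{ for some }y\in K\cap\|z\|B,\ v\in F(y).\tag{8}$$

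Otherwise there are $z_k\in K$ with $\|z_k\|\to\infty$ for which the conclusion of (8) fails. By (W2), we may assume that $z_k/\|z_k\|\rightharpoonup d\ne0$. Fix $s>0$, $y\in K$ and $v\in F(y)$. Since $h(v;0,y)\le0$, convexity gives

$$h(v;sz_k/\|z_k\|,y)\le s/\|z_k\|$$

for large $k$. Hence $h(v;sd,y)\le0$. Thus $sd\in\Omega$ for all $s>0$, contradicting compactness.

*Step 2.* By (8), any L-approximating sequence has a subsequence satisfying $\|x_k\|<R$ and $G_L(x_k)\le k^{-3}$. Consider the convex cones

$$\Gamma_k=N+\big(\{0\}\cup\{\lambda y:\lambda>0,\ y\in K_0,\ p(y)\ge k\}\big).$$

By (2), every $y\in K$ satisfies $d(y,\Gamma_k)\le k+c$ and $p(y)\ge-c$. Apply Lemma 2.1 to $C=K\cap RB$ and

$$\psi_k(y)=k^{-2}d(y-x_k,\Gamma_k)-k^{-3}p(y).$$

We obtain $z_k\in C$ and $u_k\in F(z_k)$ such that

$$h(u_k;z_k,y)\le\psi_k(y)-\psi_k(z_k),\quad\forall y\in C.\tag{9}$$

For every $y\in K$, the right-hand side of (9) is at most

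$$\varepsilon_k=k^{-2}(k+c+R)+k^{-3}(c+R\|p\|),$$

and $\varepsilon_k\to0$.

Once $\varepsilon_k\le1$, (8), (9) and η-monotonicity force $\|z_k\|<R$. The concave function $h(u_k;z_k,\cdot)-\psi_k$ then has a local maximum on $K$ at $z_k$. This maximum is global, so (9) holds for all $y\in K$. Hence $G(z_k)\le\varepsilon_k$, and $\{z_k\}$ is approximating.

*Step 3.* By skewness, $h(u_k;z_k,x_k)\ge-G_L(x_k)\ge-k^{-3}$. Taking $y=x_k$ in (9), we get

$$d(z_k-x_k,\Gamma_k)\le(1+2R\|p\|)/k.$$

Thus $z_k-x_k-w_k-\lambda_ky_k\to0$, where $w_k\in N$, $y_k\in K_0$, $\lambda_k\ge0$, and either $\lambda_k=0$ or $p(y_k)\ge k$. Applying $P$ shows that $\{w_k\}$ is bounded. Applying $p$ shows that $\lambda_k\to0$.

Along a further subsequence, $w_k\to w\in N$, $z_k\to z\in\Omega$ and, by (W1), $x_k\rightharpoonup\bar x$. Since $G_L$ is weakly lsc, $\bar x\in\Omega$. This proves (7). □

**Lemma 3.2** *Suppose that $0\in K$ and* (W1) *fails. Take $T$ and $\{e_j\}$ from Proposition 2.1, and let $\Gamma$ be the convex cone generated by $\{e_j\}$. Consider the problem with*

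$$S\equiv K,\qquad\eta(x,y)=x-y,\qquad F=T,\qquad f=d(\cdot,\Gamma).$$

*Then $0$ is a solution and, for some $\gamma>0$,*

$$G(x)\ge\gamma\|x\|\quad(x\in K),\qquad G_L(e_j)\le2^{3-j}\quad(j\ge1).$$

*In particular, the problem is well-posed and is not L-well-posed.*

*Proof* We have $T(0)=0$, $f\ge0$ and $f(0)=f(e_j)=0$. Hence $0$ is a solution, and Proposition 2.1(ii) gives the bound on $G_L(e_j)$. Since $m(e_j)=1$, the sequence $\{e_j\}$ does not converge to $0$.

By monotonicity, $\langle T(x),x\rangle\ge0$. Testing with $y=e_j$ and using Proposition 2.1(iii), we obtain

$$G(x)\ge m(x)_++f(x).$$

Put $b=\sup_j\|e_j\|$. Every $z\in\Gamma$ satisfies $\|z\|\le b\,m(z)$, so

$$\|x\|\le b\,m(x)_++(1+b\|m\|)\|x-z\|.$$

Taking the infimum over $z\in\Gamma$ gives the lower bound on $G$. □

**Lemma 3.3** *If* (W2) *fails, there is a Lipschitz convex function $g$ such that the problem generated by $g$ and $S\equiv K$ is well-posed and is not L-well-posed.*

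*Proof* Assume that $0\in K$. By (R4), there are $y_n\in K$ with $\|y_n\|\ge3^n$ such that the vectors $e_n=y_n/\|y_n\|\in K$ form a basic sequence. Let $Y_n$ be the closed span of $\{e_j:j\ge n\}$. Extend the coefficient functionals $e_n^*$ to $E$ with the same norms. Let $\kappa$ bound these norms and those of the partial sum projections $\Pi_n$ on $Y_1$. Define

$$g_n(x)=\big(d(x,Y_n)-e_n^*(x)\big)_+,\qquad g(x)=d(x,Y_1)+\sum_{n\ge1}3^{-n}g_n(x).$$

The function $g$ is convex, Lipschitz and nonnegative, with $g(0)=0$. Thus $0$ is a solution. Moreover, $g(e_n)\le\sum_{j>n}3^{-j}$. By (1), the normalized sequence $\{e_n\}$ is L-approximating, so the problem is not L-well-posed.

For $x\in K$ and $u\in\partial g(x)$ we have $\langle u,x\rangle\ge g(x)$. Testing with $y=0$ gives $G(x)\ge d(x,Y_1)$.

Suppose that $g_n(x)>0$ for some $n$, and move from $x$ in the direction $e_n$. The functions $d(\cdot,Y_1)$ and $g_j$, $j<n$, remain constant. The function $g_n$ initially decreases at rate one, and each $g_j$, $j>n$, increases at rate at most one. Hence every $u\in\partial g(x)$ satisfies

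$$\langle u,e_n\rangle\le-3^{-n}+\sum_{j>n}3^{-j}=-\tfrac12\,3^{-n}.$$

Testing with $y=y_n$ gives $G(x)\ge1/2$.

Consequently, if $G(x)<1/2$, then $d(x,Y_n)\le e_n^*(x)$ for all $n$. For every $y\in Y_1$, it follows that

$$\|\Pi_{n-1}y\|\le\kappa\,d(y,Y_n)\le\kappa\big((1+\kappa)\|x-y\|+e_n^*(y)\big).$$

Letting $n\to\infty$ gives $\|y\|\le\kappa(1+\kappa)\|x-y\|$. Therefore

$$\|x\|\le(1+\kappa+\kappa^2)\,d(x,Y_1)\le(1+\kappa+\kappa^2)\,G(x),$$

and the problem is well-posed. □

*Proof of Theorem 3.1* Necessity follows from Lemmas 2.2, 3.2 and 3.3.

For sufficiency, consider a well-posed problem, translated so that $\Omega=\{0\}$. By Lemma 3.1, each L-approximating sequence has a subsequence satisfying (7) with $\bar x=z=0$. Thus $\lambda_ky_k\rightharpoonup-w$, and applying $P$ gives $w=0$. By (2),

$$\|\lambda_ky_k\|\le p(\lambda_ky_k)+\lambda_kc\to0.$$

Hence $x_k\to0$ by (7). The argument applies to every subsequence of the original sequence, so the whole sequence converges to $0$. □

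**Corollary 3.1** *A real Banach space $E$ is reflexive if and only if, on every nonempty bounded closed convex subset of $E$, every well-posed* (VI) *with a bounded, norm continuous monotone map is L-well-posed.*

*Proof* If $E$ is reflexive, apply Theorem 3.1. Otherwise, apply Proposition 2.1 to the unit ball and put $K=\overline{\operatorname{co}}(\{0\}\cup\{e_j:j\ge1\})$. The proof of Lemma 3.2 applies on this set, and the function $f$ used there vanishes on it. □

**Remark 3.1** Corollary 3.1 is false with uniform continuity in place of continuity. Consider (VI) on a set of diameter $\Delta<\infty$, and let $F$ have modulus of continuity $\omega$. Testing $G_L(x)$ at $x+t(y-x)$ gives

$$G(x)\le G_L(x)/t+\Delta\,\omega(t\Delta),\qquad0<t\le1.$$

For uniformly continuous monotone maps on bounded sets, the two notions therefore agree in every Banach space.

We now allow the constraint set to move.

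**Theorem 3.2** *Every well-posed problem in $\mathcal P_{\rm unif}(K)$ is L-well-posed if and only if $K$ is weakly compact.*

Sufficiency rests on the next lemma, which adapts the Brøndsted–Rockafellar argument of Refs. [5, 6, 14].

**Lemma 3.4** *Let $K$ be weakly compact, and consider a problem in $\mathcal P_{\rm unif}(K)$. For every L-approximating sequence $\{x_n\}$, there is an approximating sequence $\{z_n\}$ with $\|z_n-x_n\|\to0$.*

*Proof* Choose $x'_n\in S(x_n)$ with $\|x'_n-x_n\|\to0$. By skewness, the functions $h(v;\cdot,y)$ are uniformly equicontinuous. Hence there are $0<\varepsilon_n\to0$ such that

$$h(v;x'_n,y)\le\varepsilon_n,\quad\forall y\in S(x_n),\ v\in F(y).$$

Apply Lemma 2.1 with $C=S(x_n)$ and $\psi=\sqrt{\varepsilon_n}\,\|\cdot-x'_n\|$. We obtain $z_n\in S(x_n)$ and $u_n\in F(z_n)$ satisfying

$$-\varepsilon_n\le h(u_n;z_n,x'_n)\le-\sqrt{\varepsilon_n}\,\|z_n-x'_n\|,$$

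$$h(u_n;z_n,y)\le\sqrt{\varepsilon_n}\operatorname{diam}K,\quad\forall y\in S(x_n).$$

The first line shows that $\|z_n-x_n\|\to0$. Therefore the Hausdorff distance between $S(z_n)$ and $S(x_n)$ tends to zero, and $d(z_n,S(z_n))\to0$. The second line and equicontinuity then give $\limsup_nG(z_n)\le0$. □

*Proof of Theorem 3.2* Sufficiency follows from Lemma 3.4.

Suppose that $K$ is not weakly compact, and let $0\in K$. If $K$ is bounded, use Lemma 3.2. Its problem belongs to $\mathcal P_{\rm unif}(K)$ by Proposition 2.1(i). If (W2) fails, use Lemma 3.3.

In the remaining case, $K$ is unbounded and satisfies (W2). It therefore contains a ray $\mathbb R_+e$ with $\|e\|=1$. Choose $\tau\in E^*$ with $\|\tau\|=\tau(e)=1$, and put $t_n=(n+1)!$. Let $\theta:\mathbb R\to\mathbb R$ be a continuous piecewise affine function with slope $-1/t_1$ on $(-\infty,t_1+1)$ and slope $-1/t_n$ on $(t_{n-1}+1,t_n+1)$ for $n\ge2$. It is convex and Lipschitz. Put

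$$\rho(x)=d\big(\|x\|,\{0,t_1,t_2,\dots\}\big),$$

$$S(x)=\{se:\|x\|+\rho(x)\le s\le2\|x\|+\rho(x)\}.$$

The map $S$ is Lipschitz, so the problem generated by $g=\theta\circ\tau$ and $S$ belongs to $\mathcal P_{\rm unif}(K)$. Since $S(0)=\{0\}$, the origin is a solution.

Let $\{x_k\}$ be approximating. From $d(x_k,S(x_k))\to0$ we obtain $\rho(x_k)\to0$ and $\tau(x_k)-\|x_k\|\to0$. If $x_k\not\to0$, then along a subsequence $\|x_k\|-t_{n_k}\to0$ for suitable indices $n_k$. Eventually $F(x_k)=\{-\tau/t_{n_k}\}$, and

$$G(x_k)=\frac{2\|x_k\|+\rho(x_k)-\tau(x_k)}{t_{n_k}}\to1,$$

a contradiction. Thus the problem is well-posed.

On the other hand, $t_ne\in S(t_ne)$, and (1) gives

$$G_L(t_ne)\le\theta(t_n)-\theta(2t_n)\le\frac1{t_n}+\frac{t_n}{t_{n+1}}\to0.$$

Hence the problem is not L-well-posed. □

Under the continuity assumptions of Ref. [7], weak compactness no longer suffices.

**Theorem 3.3** *Every well-posed problem in $\mathcal P_{\rm cont}(K)$ is L-well-posed if and only if $K$ is compact. If $K$ is not compact, there is a counterexample with $\eta(x,y)=x-y$, and there is also one with $S\equiv K$.*

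*Proof* If $K$ is compact, (R2) shows that all cluster points of an L-approximating sequence are solutions. This proves sufficiency. For necessity, assume that $0\in K$.

*Case 1: $K$ is unbounded.* The counterexamples in the proof of Theorem 3.2 have $\eta(x,y)=x-y$ and belong to $\mathcal P_{\rm cont}(K)$. For a counterexample with $S\equiv K$, take

$$f=0,\qquad F=\partial\big(\exp\|\cdot\|\big),\qquad\eta(x,y)=\frac{\exp(-\|x\|)}{1+\|x\|}(x-y).$$

The origin is a solution. Testing with $y=0$ gives $G(x)\ge\|x\|/(1+\|x\|)$, so the problem is well-posed. The subgradient inequality gives $G_L(x)\le1/(1+\|x\|)$, so it is not L-well-posed.

*Case 2: $K$ is bounded and not compact.* Choose $w\in K\setminus\{0\}$ and $\ell\in E^*$ with $\ell(w)>\|w\|$. The set $K$ contains a sequence whose mutual distances are bounded below by a positive number. Contracting it toward $w$, we obtain another such sequence $\{w_n\}$ in $K$ with $\ell(w_n)\ge\|w_n\|\ge\|w\|/2$. We may assume that $\|w_n\|\to2\rho>0$.

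Put $r_n=1/n$ and $x_n=(\rho+r_n)w_n/\|w_n\|$. Then $x_n-w_n/2\to0$. After discarding finitely many indices, we have $x_n\in K$, and there is $r>0$ with $r_n\le r$ and $\|x_n-x_j\|\ge4r$ for $n\ne j$. Define

$$a_n(x)=\big(1-\|x-x_n\|/r_n\big)_+,\qquad a(x)=\sum_na_n(x),\qquad b(x)=\sum_na_n(x)x_n.$$

The supports of the $a_n$ are disjoint and form a locally finite family. Thus $a:K\to[0,1]$ and $b:K\to K$ are continuous.

Let $g=(\|\cdot\|-\rho)_+$. If $a(x)>0$, then $\|x\|>\rho$, and so

$$\langle u,x\rangle=\|x\|,\quad\forall u\in\partial g(x).\tag{10}$$

First consider the problem generated by $g$ and the segments $S(x)=[0,b(x)]$. The origin is a solution. If $a(x)=0$, then $d(x,S(x))=\|x\|$. Otherwise $G(x)\ge\|x\|$ by (10). Hence the problem is well-posed. It is not L-well-posed, because $x_n\in S(x_n)$, $G_L(x_n)\le r_n$ and $\|x_n\|>\rho$.

Next take

$$S\equiv K,\qquad\eta(x,y)=a(x)(x-y),\qquad F=\partial g-\ell,\qquad f=\max\{\|\cdot\|,\ell\}.$$

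Again the origin is a solution. Testing with $y=0$ and using (10), we get

$$G(x)\ge a(x)\big(\|x\|-\ell(x)\big)+f(x)\ge a(x)\|x\|+(1-a(x))f(x)\ge\|x\|.$$

The function $g-\ell+f$ is nonnegative and equals $r_n$ at $x_n$. Since $a(x_n)=1$, the subgradient inequality gives $G_L(x_n)\le r_n$. This problem, too, is well-posed and is not L-well-posed. □

## 4 The Generalized Notions

When several solutions are allowed, the points $\bar x$ and $z$ in (7) may differ. The following property is exactly what is needed to recover norm convergence.

**Definition 4.1** The set $K$ has *property* (I) if a bounded sequence $\{x_n\}$ in $K$ has a norm convergent subsequence whenever there exist $y_n\in K$ and $0\le\lambda_n\to0$ such that $\{x_n+\lambda_ny_n\}$ converges in norm.

This property is invariant under translation, and every bounded set has it. For a cone, it implies compactness of the order intervals $K\cap(z-K)$ whenever they are bounded.

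**Theorem 4.1** *The following statements are equivalent:*

(i) *every problem in $\mathcal P_{\rm fix}(K)$ that is well-posed in the generalized sense is L-well-posed in the generalized sense;*

(ii) *$K$ is weakly locally compact and has property* (I).

*Proof* Assume (ii), and translate a given problem so that $0\in\Omega$. By Lemma 3.1, every L-approximating sequence has a subsequence satisfying (7). By property (I), a further subsequence converges in norm, necessarily to $\bar x\in\Omega$. Thus (i) holds.

Conversely, assume (i). For a problem with a unique solution, each generalized notion coincides with the corresponding ordinary one. Hence $K$ is weakly locally compact by Theorem 3.1.

Suppose that property (I) fails. Take $x_n,y_n,\lambda_n$ as in Definition 4.1, where $\{x_n\}$ has no norm convergent subsequence. The limit of $x_n+\lambda_ny_n$ lies in $K$, since $(x_n+\lambda_ny_n)/(1+\lambda_n)\in K$. By translation, we may assume that this limit is $0$. Passing to a subsequence, we may also assume that $\lambda_n>0$ for all $n$ and that $x_n\rightharpoonup a_\infty\in K$.

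Put $a_n=-\lambda_ny_n$ and $\lambda_\infty=0$. Then $\|a_n-x_n\|\to0$ and $a_n\rightharpoonup a_\infty$. Let $\Sigma$ be the set of nonnegative measures of mass at most one on the compact space $\mathbb N\cup\{\infty\}$. Define

$$g(x)=\min_{\sigma\in\Sigma}\Big\{\sum_{n\le\infty}\sigma_n\lambda_n+\Big\|x-\sum_{n\le\infty}\sigma_na_n\Big\|\Big\}.\tag{11}$$

The set $\Sigma$ is weakly\* compact. The first sum is weakly\* continuous in $\sigma$, and the second is weak\*-to-weak continuous. Hence the minimum is attained.

The function $g$ is convex, Lipschitz and nonnegative, and it vanishes on the segment $[0,a_\infty]\subseteq K$. Every point of this segment therefore solves the problem generated by $g$ and $S\equiv K$. By (1),

$$G_L(x_n)\le g(x_n)\le\lambda_n+\|x_n-a_n\|\to0.$$

Thus this problem is not L-well-posed in the generalized sense.

Now let $x\in K$ satisfy $G(x)\le\varepsilon<1$. Choose $u\in\partial g(x)$ with $\langle u,x-y\rangle\le\varepsilon$ for all $y\in K$. The choices $y=0$ and $y=y_n$ give

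$$0\le g(x)\le\langle u,x\rangle\le\varepsilon,\qquad\langle u,y_n\rangle\ge-\varepsilon.$$

Let $\sigma$ attain the minimum in (11), and fix $n<\infty$. Removing its atom at $n$ shows that

$$g(x-\sigma_na_n)\le g(x)-\sigma_n\lambda_n.$$

The subgradient inequality, on the other hand, gives

$$g(x-\sigma_na_n)\ge g(x)+\sigma_n\lambda_n\langle u,y_n\rangle\ge g(x)-\varepsilon\sigma_n\lambda_n.$$

Hence $\sigma_n=0$ for every finite $n$, and so $d(x,[0,a_\infty])\le g(x)\le\varepsilon$.

Every approximating sequence thus approaches a compact set of solutions. The problem is well-posed in the generalized sense, contradicting (i). □

**Example 4.1** Let $E=\mathbb R\times\ell^2$, and let $\{e_n\}$ be the standard basis of $\ell^2$. The sets

$$K_1=\{(t,z):t\ge\|z\|^2\},\qquad K_2=\{(t,z):t\ge\|z\|\}$$

are weakly locally compact, since their intersections with $\{t\le r\}$ are weakly compact.

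The paraboloid $K_1$ has property (I). Indeed, if $(t_n,z_n)\in K_1$, $\lambda_n\to0$ and $\{\lambda_nt_n\}$ is bounded, then $\|\lambda_nz_n\|^2\le\lambda_n^2t_n\to0$. Thus $\{\lambda_n(t_n,z_n)\}$ has a norm convergent subsequence.

The Lorentz cone $K_2$ fails property (I): take $x_n=(1,e_n)$, $y_n=n(1,-e_n)$ and $\lambda_n=1/n$.

Hence, for fixed constraints and skew η, both equivalences hold on $K_1$, while only the ordinary one holds on $K_2$. Neither holds on the positive cone of $\ell^2$, which fails (W2).

For the other two classes, allowing several solutions does not change the answer.

**Theorem 4.2** *Well-posedness and L-well-posedness in the generalized sense coincide for all problems in $\mathcal P_{\rm unif}(K)$ if and only if $K$ is weakly compact. They coincide for all problems in $\mathcal P_{\rm cont}(K)$ if and only if $K$ is compact.*

*Proof* Sufficiency follows from Lemma 3.4 in the first case, and from compactness and (R2) in the second. The counterexamples of Theorems 3.2 and 3.3 have unique solutions, so they prove necessity here as well. □

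**Remark 4.1** The metric criteria of Ref. [7] use the diameter and the Kuratowski measure of noncompactness $\alpha$ of the sets

$$Q_\varepsilon=\{x\in K:d(x,S(x))<\varepsilon,\ G(x)\le\varepsilon\},$$

$$L_\varepsilon=\{x\in K:d(x,S(x))<\varepsilon,\ G_L(x)\le\varepsilon\}.$$

Let $K$ be weakly compact, and consider any problem in $\mathcal P_{\rm unif}(K)$, well-posed or not. By Lemma 3.4, for each $\delta>0$ there is $\varepsilon>0$ such that $Q_\varepsilon\subseteq L_\varepsilon\subseteq Q_\delta+\delta B$. With the convention $\operatorname{diam}\emptyset=\alpha(\emptyset)=0$, it follows that

$$\lim_{\varepsilon\downarrow0}\operatorname{diam}L_\varepsilon=\lim_{\varepsilon\downarrow0}\operatorname{diam}Q_\varepsilon,\qquad\lim_{\varepsilon\downarrow0}\alpha(L_\varepsilon)=\lim_{\varepsilon\downarrow0}\alpha(Q_\varepsilon).$$
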